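# A Gang of Anonymous Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ adversarial $K$-armed bandit problems, one for each user of a recommender system, when the learner is never told whom it is serving. On each trial it publishes an action for every user and receives one number, the total loss. Known regret bounds for this feedback grow polynomially with $N$. We show that a social network makes the dependence logarithmic. On every network, the minimax regret against assignments of dispersion at most $\psi$ is
$$\widetilde\Theta\big(\min\{T,\ (K\psi^2)^{1/3}T^{2/3},\ \sqrt{KN\psi T}\}\big),$$
and no locally private protocol does better.

We then replace the network by an arbitrary class $\Pi$ of assignments. For fixed $K$, a localized factorization norm determines the minimax regret at every horizon, up to $\sqrt{\ln|\Pi|}$ and powers of $\ln T$. If the comparator explores at a constant rate, then for $T\ge N^2$ the minimax regret is the *hereditary discrepancy* of $\Pi$ times $\sqrt T$, up to powers of $\ln N$ alone.

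## 1 Introduction

A recommender system faces many bandit problems at once, and hopes that their similarity makes them cheaper to solve together. Herbster, Pasteris, Vitale and Pontil [1] confirmed this for adversarial losses. When linked users in a social network tend to share a best action, their GABA algorithms have regret that is only logarithmic in the number of users. These algorithms must be told which user incurred each loss.

That information is often unavailable, because reports are aggregated or users do not wish to be identified. The multi-task problem in which only the total loss is seen has its own literature [2, 3, 4], which [1] mentions as a separate line of work. Its regret bounds are polynomial in the number of users. We ask whether similarity between users still helps under this feedback, and which kinds of similarity do.

**Contributions.** We determine the minimax regret of an anonymous gang on every network, up to logarithmic factors. Our algorithm GANB (Gang of ANonymous Bandits) takes $\mathcal O(NK)$ time per trial. The number of trials it needs to learn is polylogarithmic in $N$, whereas previous bounds require more than $N$. We also give two characterizations that apply to every class of comparators. They show that anonymous learning is governed by the discrepancy of the class.

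**Outline of Main Results.** On trial $t=1,\dots,T$:

1. Nature secretly chooses a table $\ell_t:[N]\times[K]\to[0,1]$ with $\sum_u\max_a\ell_t(u,a)\le1$.
2. Learner chooses an *assignment* $x_t:[N]\to[K]$.
3. Learner incurs and observes $\ell_t(x_t):=\sum_u\ell_t(u,x_t(u))$.

A table supported on one user gives the protocol of [1] with that user hidden. A table with entries in $[0,1/N]$ gives the average loss of all users. Nature may randomize and may use the whole past. All our lower bounds use a single hidden user on each trial.

The regret against an assignment $y$ is
$$R(y):=\mathbb E\sum_{t\in[T]}\big(\ell_t(x_t)-\ell_t(y)\big).$$
For $\Pi\subseteq[K]^N$, let $R_T(\Pi)$ be the minimax value of $\max_{y\in\Pi}R(y)$.

Without structure, the minimax regret is $\widetilde\Theta(N\sqrt{KT})$ [3, 4]. For a general class, EXP2 with John's exploration [5] gives
$$R_T(\Pi)\in\mathcal O\big(\sqrt{NKT\ln|\Pi|}\big).\tag{1}$$
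This is vacuous for $T\le NK$.

Let $\Pi_\psi$ be the class of assignments whose dispersion over the network, defined in (3), is at most $\psi$. With identified users the regret against $\Pi_\psi$ is $\widetilde{\mathcal O}(\sqrt{K\psi T})$ [1]. With anonymous users we prove (Theorem 9)
$$R_T(\Pi_\psi)\in\widetilde\Theta\Big(\min\big\{T,\ (K\psi^2)^{1/3}T^{2/3},\ \sqrt{KN\psi T}\big\}\Big).\tag{2}$$
Learning therefore begins after about $K\psi^2$ trials. To achieve this, Learner must sometimes play assignments that are far from smooth (Proposition 10).

For arbitrary classes and fixed $K$ we obtain three results.

- Theorem 5 gives a formula for $R_T(\Pi)$ at every horizon, within a factor $\mathcal O(\sqrt{\ln|\Pi|}\,\ln^{3/2}T)$.
- Theorem 6 removes the factor $\sqrt{\ln|\Pi|}$, which can be as large as $\sqrt N$, when the comparator explores at a constant rate and $T\ge N^2$. The regret is then $\widetilde\Theta(\mathrm{hd}(\Pi)\sqrt T)$, where $\mathrm{hd}$ denotes hereditary discrepancy.
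- Corollary 7 shows that, among classes of small discrepancy, the star number decides between the rates $\sqrt T$ and $T^{2/3}$.

The lower bound in (2) uses i.i.d. losses. The lower bounds for arbitrary classes use an adaptive Nature.

**Related Work.** The dispersion measure and the random ordering of users come from [1]. A transition between $T^{2/3}$ and $\sqrt T$ is known for stochastic linear bandits with a sparse loss vector [6]. Our losses are arbitrary, and only the comparator is structured. The anonymous bandits of [7] are stochastic and receive one report per group of users.

The decision-estimation coefficient [8] describes regret in general adversarial problems by an abstract min–max, up to the logarithm of the number of decisions. Theorem 5 is in that spirit. It uses an explicit geometric quantity, and has $\ln|\Pi|$ in place of $N\ln K$.

The closest characterization is that of Edmonds, Nikolov and Ullman [9]. They show that the approximate factorization norm $\gamma_2$ governs non-interactive, locally private agnostic learning from i.i.d. samples, up to a $\ln|\Pi|$ factor. Our feedback also resembles a correlational statistical query [10]. Neither setting charges for exploration. Volume and discrepancy bounds are familiar in private query release [11, 12], and we rely on the geometric results of [13].

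We also use random playout [14], hyperplane rounding [15], Haar wavelets as in private range queries [16], an adversary that withdraws a signal once it has been probed [17], and a construction modelled on the Knothe map [18].

**Notation.** A *pair* is an element $i=(u,a)$ of $[N]\times[K]$. We identify an assignment $x$ with the vector $x_{(u,a)}:=[\![x(u)=a]\!]$, and say that $x$ *uses* $i$ if $x_i=1$. Unmarked norms are Euclidean. The symbols $c,C$ denote positive absolute constants, and tildes hide powers of $\ln(NKT)$. We assume that $K,T,|\Pi|\ge2$ and that $N\ge8$ is a power of two.

## 2 Modeling a Class of Assignments Geometrically

### 2.1 Conceptual Tools

Consider a connected network with edge weights $\omega_{u,v}$ and effective resistances $r(u,v)$. The *dispersion* [1] of $y$ is
$$\Psi(y):=1+\min_{z:[N]\to[K]}\Big(\sum_{u<v}\omega_{u,v}r(u,v)[\![z(u)\ne z(v)]\!]+\sum_u[\![z(u)\ne y(u)]\!]\Big).\tag{3}$$

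The *hereditary discrepancy* of $\Pi$ measures how well any set of pairs can be signed so that all members of $\Pi$ receive nearly the same total:
$$\mathrm{hd}(\Pi):=\max_{S\subseteq[N]\times[K]}\ \min_{\chi\in\{\pm1\}^S}\ \max_{y,y'\in\Pi}\ \sum_{i\in S}\chi_i(y_i-y_i').$$

We reach it through two other quantities. A *feature map* for $\Pi$ consists of unit vectors $\phi_i$ and vectors $v_y$ in a Euclidean space such that
$$\langle v_y-v_{y'},\phi_i\rangle=y_i-y_i'\qquad\text{for all pairs $i$ and all }y,y'\in\Pi.\tag{4}$$
Its *width* is $W:=\mathbb E\max_y\langle v_y,G\rangle$, where $G$ is a standard Gaussian vector. For a nonempty set $S$ of pairs, let $\mathcal C_S\subseteq\mathbb R^S$ be the convex hull of the restrictions of $\Pi$ to $S$. Put
$$V(\Pi):=\max_S\ |S|\,\mathrm{vol}(\mathcal C_S)^{1/|S|}.$$
The next lemma follows from [13].

**Lemma 1.** *There is $\Lambda\le C\ln^C(NK)$ such that every class has a feature map of width at most $\Lambda\,\mathrm{hd}(\Pi)$, and satisfies $\mathrm{hd}(\Pi)\le\Lambda V(\Pi)$.*

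Exploring a pair is costly when good assignments rarely use it. The following localized version of the squared approximate $\gamma_2$ norm accounts for this. Given a distribution $p$ on $\Pi$, put $p_i:=\mathbb E_{y\sim p}\,y_i$. Let $b_p(u)$ be the most probable action of user $u$, with ties broken by index. Let $I_p:=\{(u,a):a\ne b_p(u)\}$. Define
$$\Gamma_\epsilon(\Pi):=\sup_p\ \inf_{\phi,v}\ \mathbb E_{y\sim p}\|v_y\|^2,$$
where the infimum is over Euclidean vectors satisfying
$$\|\phi_i\|^2\le p_i+\epsilon\ \ (i\in I_p),\qquad \mathbb E_{y\sim p}\max_{i\in I_p}|y_i-\langle v_y,\phi_i\rangle|\le\epsilon.\tag{5}$$
This quantity is nonincreasing in $\epsilon$, and $\Gamma_1=0$.

Finally, the *star number* $\mathfrak s(\Pi)$ is the largest $s$ for which there are pairs $i_1,\dots,i_s$ and assignments $y^1,\dots,y^s\in\Pi$ with $y^j_{i_k}=[\![j=k]\!]$. It is a multi-action variant of the parameter of [19].

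### 2.2 An Embedding of the Social Network

Draw a spanning tree with probability proportional to the product of its edge weights, and renumber the users in depth-first order. Let $\mathrm{cut}(y):=\sum_{u<N}[\![y(u)\ne y(u+1)]\!]$.

**Lemma 2** ([1, Lemma 2]). *Every assignment satisfies $\mathbb E\,\mathrm{cut}(y)\le2\Psi(y)$.*

Place the ordered users at the leaves of a perfect binary tree of height $h=\log_2N$. For an internal vertex $n$, let $H_n(u)$ be $1$ below its left child, $-1$ below its right child, and $0$ elsewhere. Together with $H_0\equiv1$, these functions form the Haar basis. Define vectors with coordinates $(a',n)$ by
$$\phi_{(u,a)}(a',n):=\frac{[\![a'=a]\!]H_n(u)}{\sqrt{h+1}},\qquad v_y(a',n):=\frac{\sqrt{h+1}}{\|H_n\|^2}\sum_{u:\,y(u)=a'}H_n(u).\tag{6}$$

**Lemma 3.** *The vectors (6) form a feature map for $[K]^N$. With $B:=(h+1)^{3/2}$, they satisfy $\|v_y\|_1\le B(1+\mathrm{cut}(y))$.*

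## 3 Predicting with Probes

Our algorithms explore by splitting the users with a random hyperplane. A *probe* is specified by an action $a$, a base assignment $b$, a set $U$ of users, and unit vectors $f_u$ for $u\in U$. It draws a standard Gaussian vector $g$ from a subspace containing these vectors. It assigns $a$ to each $u\in U$ with $\langle g,f_u\rangle>0$, and assigns $b(u)$ to every other user.

**Lemma 4.** *The assignment $x$ produced by a probe satisfies, for every table $\ell$,*
$$\sqrt{2\pi}\;\mathbb E[\ell(x)\,g]=\sum_{u\in U}\big(\ell(u,a)-\ell(u,b(u))\big)f_u.$$

One number thus gives an unbiased estimate of a whole vector of loss differences.

Our first algorithm, PROBEEXP, probes each pair at a rate proportional to how often it would play that pair anyway. It corrects the marginal probabilities when it does not probe, so probing costs almost nothing. Write $J:=\lceil\log_2(2T)\rceil$.

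> **PROBEEXP** (Accuracy $\epsilon\in[T^{-1/2},1/2]$; bound $\Gamma\ge1+\Gamma_\epsilon(\Pi)$)
>
> Set $\eta:=\epsilon/(26K^2J\Gamma)$ and let $p$ be uniform on $\Pi$. On each trial:
>
> 1. Choose vectors satisfying (5) with $\mathbb E_p\|v_y\|^2\le\Gamma$. Let $e_y:=\max_{i\in I_p}|y_i-\langle v_y,\phi_i\rangle|$. If $\|v_y\|^2>\Gamma/\epsilon$ or $e_y>1$, reset $v_y$ to $0$ and $e_y$ to $1$.
> 2. Let $\alpha_i$ be the least power of two that is at least $p_i+\epsilon$. Use a new coordinate, in which every $v_y$ is zero, to lengthen each $\phi_i$ to norm $\sqrt{\alpha_i}$.
> 3. For each action $a$ and power of two $\alpha\in[\epsilon,1]$, reserve probability $q_\alpha:=\alpha/(4K^2)$ for one probe. It has action $a$, base $b_p$, users $\{u:(u,a)\in I_p,\ \alpha_{(u,a)}=\alpha\}$ and vectors $\phi_{(u,a)}/\sqrt\alpha$. Draw $g$ from the whole space. If this probe is played, set $\hat\theta:=\sqrt{2\pi\alpha}\,\ell_t(x_t)g/q_\alpha$.
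> 4. With the remaining probability set $\hat\theta:=0$. Draw the users' actions independently, so that overall each pair $i$ is used with probability $(1-\epsilon)p_i+\epsilon/K$.
> 5. Multiply $p(y)$ by $\exp(-\eta(\langle v_y,\hat\theta\rangle-Ke_y))$ and normalize.

Figure 1: PROBEEXP Algorithm

**Theorem 5.** *Let*
$$\mathcal R_T(\Pi):=\inf_{\epsilon>0}\Big(\epsilon T+\sqrt{(1+\Gamma_\epsilon(\Pi))\,T}\Big).$$
*For every class and every horizon,*
$$\frac{c}{\ln T}\,\mathcal R_T(\Pi)\ \le\ R_T(\Pi)\ \le\ CK^{3/2}\sqrt{\ln|\Pi|\,\ln T}\ \mathcal R_T(\Pi).$$

To separate the difficulty of estimation from the price of exploration, we let the comparator explore too. Let $\bar\ell_t$ be the mean loss of a uniformly random assignment, and define
$$R^\delta(y):=\mathbb E\sum_t\big(\ell_t(x_t)-(1-\delta)\ell_t(y)-\delta\bar\ell_t\big).$$
Its minimax value over $\Pi$ is $R_T^\delta(\Pi)$. For example, $\delta=0.01$ asks Learner to collect 99% of the advantage of $y$ over random play. We always have $R(y)\le R^\delta(y)+\delta T$.

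> **PROBELEADER** (Feature map for $\Pi$; penalty $\mathrm{pen}:\Pi\to\mathbb R$; rate $\delta\in(0,1]$)
>
> Set $\kappa:=\sqrt{2\pi}K/\delta$, $\Theta_0:=0$ and $E_a:=\mathrm{span}\{\phi_{(u,a)}:u\in[N]\}$. Define a random vector $\xi$ as follows. With probability $1-\delta$ it is zero. Otherwise it is $\kappa g$, where $a$ is uniform and $g$ is standard Gaussian in $E_a$.
>
> On trial $t$:
>
> 1. With probability $\delta$, draw $a,a'$ independently and uniformly. Probe all users with action $a$, constant base $a'$, vectors $\phi_{(u,a)}$ and $g\in E_a$. Set $\hat\theta_t:=\kappa\,\ell_t(x_t)g$.
> 2. Otherwise, let $\Xi_t$ be a sum of $T-t$ fresh copies of $\xi$. Play a minimizer $y_t$ of $\langle v_y,\Theta_{t-1}+\Xi_t\rangle+\mathrm{pen}(y)$. Set $\hat\theta_t:=0$.
> 3. Set $\Theta_t:=\Theta_{t-1}+\hat\theta_t$.

Figure 2: PROBELEADER Algorithm

**Theorem 6.** *Let $\Lambda$ be as in Lemma 1. For every class, every $T$ and every $\delta\in(0,1]$,*
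$$R_T^\delta(\Pi)\le\sqrt{2\pi}\,K\Lambda\,\mathrm{hd}(\Pi)\sqrt{T/\delta}.$$
*For every class, every $T\ge N^2$ and every $\delta\in[0,1]$,*
$$R_T^\delta(\Pi)\ge\frac{1-\delta}{8e^2\Lambda}\,\mathrm{hd}(\Pi)\sqrt T.$$

Classical discrepancy bounds [20] now become regret bounds. Put the users on a square grid, take $K=2$, and fix $\delta\in(0,1)$. If one action is assigned inside an axis-parallel rectangle and the other outside, then $R^\delta_T\in\widetilde\Theta(\sqrt T)$ for $T\ge N^2$. For half-planes the answer is $\widetilde\Theta(N^{1/4}\sqrt T)$. With identified users, both classes have regret $\widetilde\Theta(\sqrt T)$.

For the ordinary regret, the price of exploration is controlled by the star number.

**Corollary 7.** *Fix $K$ and put $M_T:=\min\{T^{2/3},\sqrt{\mathfrak s(\Pi)T}\}$. For every class and every horizon,*
$$R_T(\Pi)\in\widetilde\Omega(M_T),\qquad R_T(\Pi)\in\widetilde{\mathcal O}\Big(\mathrm{hd}(\Pi)\sqrt{\min\{\mathrm{hd}(\Pi),\mathfrak s(\Pi)\}}\;M_T\Big).$$
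*In particular, polylogarithmic discrepancy implies $R_T\in\widetilde\Theta(M_T)$. A polylogarithmic star number implies $R_T\in\widetilde\Theta(\mathrm{hd}(\Pi)\sqrt T)$ for $T\ge N^2$.*

On a line with two actions, thresholds and intervals both have bounded discrepancy. Thresholds have $\mathfrak s\le2$ and regret $\widetilde\Theta(\sqrt T)$. Intervals have $N\le\mathfrak s\le2N$ and regret $\widetilde\Theta(\min\{T^{2/3},\sqrt{NT}\})$.

## 4 The GANB Algorithm

### 4.1 Regret and Running Time

Let $L:=\ln(2NKT)$. GANB runs PROBELEADER on $[K]^N$ with the feature map (6) and the penalty
$$\mathrm{pen}(y):=\lambda B(1+\mathrm{cut}(y)),\qquad\lambda:=3\sqrt{2\pi KLT/\delta}.$$

**Theorem 8.** *Let $KL/T\le\delta\le1$. After the users are ordered, GANB takes $\mathcal O(NK)$ arithmetic and sampling operations per trial. For every assignment $y$ it satisfies*
$$R(y)\le\delta T+31B\,\Psi(y)\sqrt{KLT/\delta}.$$

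### 4.2 Parameter Tuning and Optimality

Given $\psi$, take $\delta=(K\psi^2L^4/T)^{1/3}$. If $\delta\le1$, then $\delta\ge\delta^3\ge KL/T$ and Theorem 8 applies. It gives
$$R(y)\le C(K\psi^2L^4)^{1/3}T^{2/3}\qquad\text{for all }y\in\Pi_\psi.\tag{7}$$
If $\delta>1$, then (7) is trivial. When no bound on the dispersion is known, tuning for $\psi=1$ replaces $\psi^{2/3}$ in (7) by $\Psi(y)$.

**Theorem 9.** *For every connected network, every integer $\psi\in[2,N]$ and every $T$,*
$$R_T(\Pi_\psi)\le C\min\big\{T,\ (K\psi^2L^4)^{1/3}T^{2/3},\ \sqrt{KN\psi LT}\big\}$$
*and*
$$R_T(\Pi_\psi)\ge c\min\big\{T,\ (K\psi^2)^{1/3}T^{2/3},\ \sqrt{KN\psi T}\big\}.$$
*The lower bound holds for i.i.d. tables.*

Algorithms that explore within $\Pi_\psi$, such as the one behind (1), can need exponentially more trials than GANB.

**Proposition 10.** *Let the network be a path. Suppose that Learner's assignments always change action across at most $m\ge1$ edges. Then for $T\le(N-1)/(2m)$, Nature can force regret at least $T/4$ against $\Pi_2$.*

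### 4.3 Local Privacy

A hidden user could report something other than the loss. In a *locally private* protocol [21], Learner publishes a randomizer $Q_t$ along with $x_t$. A user $u$ who incurs loss $l$ sends a message drawn from $Q_t(\cdot\mid u,l)$. Privacy at level one requires
$$Q_t(\cdot\mid u,l)\le e\,Q_t(\cdot\mid u',l')\qquad\text{for all }u,u',l,l'.$$
A noisy copy of the loss turns out to be as useful as any such message.

**Proposition 11.** *Up to absolute constants, Theorems 6 and 9 also hold for the minimax regret over all locally private protocols. The upper bounds need only one randomized bit, which depends on the loss alone.*

## 5 Conclusion

A social network lets users share the cost of learning even when their feedback cannot be attributed to them. We found the optimal regret on every network, and identified the geometric quantities that play the same role for arbitrary classes.

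Some gaps remain in the general theory. Theorems 5 and 6 do not determine the dependence on $K$. Theorem 5 leaves a factor $\sqrt{\ln|\Pi|}$, and PROBEEXP need not be efficient. We also do not know a matching characterization when Nature is oblivious.

## References

[1] M. Herbster, S. Pasteris, F. Vitale, M. Pontil. A gang of adversarial bandits. NeurIPS, 2021.

[2] G. Lugosi, O. Papaspiliopoulos, G. Stoltz. Online multi-task learning with hard constraints. COLT, 2009.

[3] N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. JCSS, 2012.

[4] A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.

[5] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[6] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.

[7] H. Esfandiari, V. Mirrokni, J. Schneider. Anonymous bandits for multi-user systems. NeurIPS, 2022.

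[8] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

[9] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[10] V. Feldman. Evolvability from learning algorithms. STOC, 2008.

[11] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[12] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

[13] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS, 2018.

[14] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

[15] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.

[16] X. Xiao, G. Wang, J. Gehrke. Differential privacy via wavelet transforms. ICDE, 2010.

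[17] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[18] H. Knothe. Contributions to the theory of convex bodies. Michigan Math. J., 1957.

[19] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[20] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[21] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[22] J. Bourgain, V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. Invent. Math., 1987.

[23] C. Rogers, G. Shephard. The difference body of a convex body. Arch. Math., 1957.

[24] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

# Technical Appendices

## A Synopsis

Appendix B proves the preliminary lemmas and bounds the information carried by one message. Appendix C analyzes PROBEEXP, and then extracts vectors satisfying (5) from any successful learner. Appendix D analyzes PROBELEADER and proves the discrepancy lower bound. Appendix E treats social networks and privacy.

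## B Preliminary Proofs

### B.1 Proof of Lemma 1

We use the following consequence of the main theorems of [13]. Let vectors $w_1,\dots,w_m$ span an $n$-dimensional normed space $X$. Then these three quantities are within a factor $C(1+\ln n)^C$ of each other:

- (a) $\max_S\min_{\chi\in\{\pm1\}^S}\|\sum_{i\in S}\chi_iw_i\|_X$;
- (b) $\max_{S\ne\emptyset}\mathrm{vol}\big(\{\theta\in\mathbb R^S:\|\sum_{i\in S}\theta_iw_i\|_X\le1\}\big)^{-1/|S|}$;
- (c) the infimum of $(\mathbb E\|AG\|_X^2)^{1/2}$ over linear maps $A:\mathbb R^n\to X$ such that each $w_i$ equals $A\phi_i$ for some $\|\phi_i\|\le1$.

Let $X$ be $\mathbb R^{[N]\times[K]}$ modulo the kernel of the seminorm $\theta\mapsto\max_{y,y'\in\Pi}\langle y-y',\theta\rangle$. Let the $w_i$ be the images of the standard basis vectors. Then (a) equals $\mathrm{hd}(\Pi)$.

Take a nearly optimal $A$ in (c), fix $y^0\in\Pi$, and set $v_y:=A^*(y-y^0)$. Then (4) holds, and $\mathbb E\max_y\langle v_y,G\rangle\le\mathbb E\|AG\|_X$. One extra coordinate, in which every $v_y$ is zero, makes the $\phi_i$ unit vectors. This proves the first claim.

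The set in (b) is the polar of $\mathcal C_S-\mathcal C_S$. If $\mathcal C_S$ has empty interior, this polar has infinite volume and contributes nothing. Otherwise put $k:=|S|$. We use two standard inequalities:

- every symmetric convex body $D\subset\mathbb R^k$ has $(\mathrm{vol}(D)\,\mathrm{vol}(D^\circ))^{1/k}\ge c/k$ [22];
- every convex body $\mathcal C\subset\mathbb R^k$ has $\mathrm{vol}(\mathcal C-\mathcal C)\le4^k\,\mathrm{vol}(\mathcal C)$ [23].

Together they bound (b) by $CV(\Pi)$. ∎

### B.2 Proof of Lemma 3

Exactly $h+1$ Haar functions are nonzero at each user, so the $\phi_i$ are unit vectors. Expanding $u\mapsto[\![y(u)=a]\!]$ in the Haar basis gives $\langle v_y,\phi_{(u,a)}\rangle=y_{(u,a)}$.

For each $n$ we have $\sum_a|v_y(a,n)|\le\sqrt{h+1}$. For an internal vertex $n$, this sum vanishes if $y$ is constant below $n$. Each change of action lies below at most $h$ internal vertices. Hence $\|v_y\|_1\le\sqrt{h+1}\,(1+h\,\mathrm{cut}(y))$. ∎

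### B.3 Proof of Lemma 4

We have
$$\ell(x)=\ell(b)+\sum_{u\in U}[\![\langle g,f_u\rangle>0]\!]\big(\ell(u,a)-\ell(u,b(u))\big).$$
Multiply by $g$ and take expectations, using $\mathbb Eg=0$ and $\mathbb E\big[[\![\langle g,f_u\rangle>0]\!]\,g\big]=f_u/\sqrt{2\pi}$. ∎

### B.4 The Information in One Message

Suppose that the hidden user is uniform on a set of $M$ users. Suppose also that pair $i$ has a Bernoulli loss with mean $\mu_i\in[1/4,3/4]$. Fix the assignment $x$. Let $P_\mu$ be the law of the message, which is either the loss itself or the output of a fixed locally private randomizer.

**Lemma 12.** *For each $\mu'$ there are functions $c_u$, with $|c_u|\le4$ and not depending on $\mu$, such that*
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le\mathbb E_{z\sim P_{\mu'}}\Big(\frac1M\sum_uc_u(z)\,(\mu-\mu')_{(u,x(u))}\Big)^2.$$

*Proof.* Let $Q(\cdot\mid u,l)$ be the law of the message given the user and the loss. Let $c_u$ be the density of $Q(\cdot\mid u,1)-Q(\cdot\mid u,0)$ with respect to $P_{\mu'}$. The right side is then the $\chi^2$ divergence, which dominates KL.

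If the message is the loss, each outcome has probability at least $1/4$, so $|c_u|\le4$. For a private message, each $Q(\cdot\mid u,l)$ has density at most $e$, so $|c_u|\le e$. ∎

## C Proof of Theorem 5

### C.1 The Upper Bound

**Step 4 of PROBEEXP is feasible.** Every $i\in I_p$ has $p_i\le1/2$, so $\alpha_i\in[\epsilon,1]$. Probes use such a pair with total probability at most
$$\frac{\alpha_i}{4K^2}\le\frac{p_i+\epsilon}{2K^2}\le(1-\epsilon)p_i+\frac\epsilon K.$$
The total probability of probing is at most $1/(2K)$. Every pair outside $I_p$ has $p_i\ge1/K$, so its target probability is not exceeded either. The residual probabilities are therefore nonnegative, and they have the same sum for every user.

By linearity, Learner's expected loss on the trial is at most $\mathbb E_{y\sim p}\ell_t(y)+\epsilon$.

**One trial.** Condition on the past and on $\ell_t$. Put
$$d_y:=\ell_t(y)-\ell_t(b_p),\qquad\theta_{(u,a)}:=\ell_t(u,a)-\ell_t(u,b_p(u)),\qquad X_y:=\langle v_y,\hat\theta\rangle.$$
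Lemma 4 gives $\mathbb E\hat\theta=\sum_{i\in I_p}\theta_i\phi_i$. Since $d_y=\sum_{i\in I_p}\theta_iy_i$ and $\|\theta\|_1\le K$,
$$|\mathbb EX_y-d_y|\le Ke_y.\tag{8}$$
By Markov's inequality, after the resets in step 1 we have $\mathbb E_pe_y\le2\epsilon$.

The function $\varphi(w):=e^{-w}-1+w$ is convex and nonnegative, and it vanishes at zero. Thus $\varphi(lw)\le\varphi(w)$ for $l\in[0,1]$. Given a probe of scale $\alpha$, it follows that
$$\mathbb E\varphi(\eta X_y)\le e^{\sigma^2/2}-1,\qquad\text{where }\sigma^2:=\frac{32\pi K^4\eta^2\|v_y\|^2}{\alpha}.$$
We have $\sigma^2\le1$, because $\|v_y\|^2\le\Gamma/\epsilon$ and $\alpha\ge\epsilon$. Hence $e^{\sigma^2/2}-1\le\sigma^2$. There are at most $KJ$ probes, and weighting each by its probability gives
$$\mathbb E\varphi(\eta X_y)\le8\pi K^3J\eta^2\|v_y\|^2\le\eta K\epsilon\|v_y\|^2/\Gamma.$$

Together with (8), this yields
$$\mathbb Ee^{-\eta(X_y-Ke_y)}\le e^{\eta z_y},\qquad z_y:=-d_y+2Ke_y+K\epsilon\|v_y\|^2/\Gamma.$$
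Here $|z_y|\le4K$ and $16K^2\eta\le\epsilon$, so $e^{\eta z_y}\le1+\eta(z_y+\epsilon)$. By Jensen's inequality, the normalizing constant $Z_t$ in step 5 satisfies
$$\mathbb E\ln Z_t\le\eta\big(-\mathbb E_pd_y+(5K+1)\epsilon\big).$$

**Summing over trials.** For every $y\in\Pi$,
$$\sum_t\ln Z_t\ge-\ln|\Pi|-\eta\sum_t(X_{t,y}-Ke_{t,y}).$$
By (8), the conditional mean of $X_{t,y}-Ke_{t,y}$ is at most $d_{t,y}$. Therefore
$$R(y)\le6K\epsilon T+\frac{26K^2J\,\Gamma\ln|\Pi|}{\epsilon}.$$

Given $\epsilon_0>0$, set
$$\Gamma:=1+\Gamma_{\epsilon_0}(\Pi),\qquad A:=\epsilon_0T+\sqrt{\Gamma T},\qquad\epsilon:=\sqrt{KJ\ln|\Pi|}\,A/T.$$
Then $\epsilon\ge\max\{\epsilon_0,T^{-1/2}\}$ and $\Gamma\le A^2/T$. If $\epsilon\le1/2$, we obtain $R(y)\le32K^{3/2}\sqrt{J\ln|\Pi|}\,A$. Otherwise this bound exceeds $T$ and holds trivially. ∎

### C.2 The Lower Bound

Two members of $\Pi$ differ at some user. The two-armed bandit lower bound [24] thus gives $R_T(\Pi)\ge c\sqrt T$. Also $\mathcal R_T(\Pi)\le2T$. It therefore suffices to prove the following lemma and apply it with $\epsilon=\max\{2R_T(\Pi)/T,\,T^{-1/2}\}$.

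**Lemma 13.** *Let $T^{-1/2}\le\epsilon\le1$. If some learner guarantees regret at most $\epsilon T$ against $\Pi$, then $\Gamma_{57\epsilon}(\Pi)\le CJ^2\epsilon^2T$.*

*Proof.* Fix a distribution $p$ on $\Pi$, and restrict all vectors to the coordinates $I:=I_p$.

For any $w\in\mathbb R^I$ with $\|w\|_1\le1/4$, Nature can give each assignment $x$ a Bernoulli loss of mean $1/2+\langle w,x\rangle$, as follows. With probability $2|w_i|$ it selects the pair $i=(u,a)$. The hidden user is then $u$, action $a$ has loss $[\![w_i>0]\!]$, and the other actions have fair-coin losses. With the remaining probability, all actions of a fixed user have fair-coin losses. We call this *playing $w$*.

Say that a finite measure $\mu$ on assignments *certifies $y$ at level $\beta$* if, for all $\theta\in\mathbb R^I$,
$$\|\theta\|_1\le1\ \text{ and }\int\langle\theta,x\rangle^2\,d\mu(x)\le\beta/T\quad\Longrightarrow\quad\langle\theta,y\rangle\le56\epsilon.$$

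**Step 1: one cost vector.** Let $p'$ be any distribution on $\Pi$. Let $\nu\in\mathbb R_+^I$ satisfy $\sum_i\nu_i(p_i'+\epsilon)=\epsilon/8$. Then $\|\nu\|_1\le1/8$ and $\mathbb E_{p'}\langle\nu,y\rangle\le\epsilon/8$. The set $A_\nu:=\{y\in\Pi:\langle\nu,y\rangle\le\epsilon\}$ has $p'$-mass at least $7/8$.

Let Nature play $\nu$ throughout. Let $\mu_\nu$ be the law of Learner's assignment on a uniformly random trial. The regret guarantee implies
$$\mathbb E_{x\sim\mu_\nu}\langle\nu,x\rangle\le9\epsilon/8.\tag{9}$$

We claim that $\mu_\nu$ certifies every $y\in A_\nu$ at level one. Take $\theta$ satisfying the hypothesis, assume that $\langle\theta,y\rangle\ge0$, and put $\vartheta:=\theta/8$. A second Nature plays $\nu-\vartheta$ until $\sum_{s\le t}\langle\vartheta,x_s\rangle^2$ first exceeds one. Afterwards it plays $\nu$.

Under the first Nature, the full sum has expectation at most $1/64$. So it exceeds one with probability at most $1/64$. All loss means lie in $[1/4,3/4]$, so the KL divergence of the first transcript law from the second is at most $\frac{16}{3}\cdot\frac1{64}$. By Pinsker's inequality, the second Nature switches with probability at most $1/2$.

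Under the second Nature, the expected loss of $y$ is therefore at most
$$T/2+\epsilon T-T\langle\vartheta,y\rangle/2.$$
Over the trials that use $\nu-\vartheta$, the squares $\langle\vartheta,x_t\rangle^2$ sum to at most two. By Cauchy–Schwarz, Learner's expected loss is at least $T/2-\sqrt{2T}$. The regret guarantee now gives $\langle\vartheta,y\rangle\le2(2+\sqrt2)\epsilon\le7\epsilon$, which proves the claim.

**Step 2: all pairs at once.** Given a probability vector $w$ on $I$, choose $\nu_i:=\epsilon w_i/(8(p_i'+\epsilon))$. Then (9) becomes
$$\sum_iw_i\,\frac{\mu_\nu(x_i=1)}{p_i'+\epsilon}\le9.$$
By the minimax theorem, some finite mixture $\bar\mu=\sum_j\lambda_j\mu_{\nu_j}$ satisfies
$$\bar\mu(x_i=1)\le10(p_i'+\epsilon)\qquad\text{for all }i\in I.$$

By Markov's inequality, the assignments $y$ with $\sum_j\lambda_j[\![y\in A_{\nu_j}]\!]\ge1/2$ have $p'$-mass at least $3/4$. Fix such a $y$. If $\int\langle\theta,x\rangle^2d\bar\mu\le1/(2T)$, then some $j$ with $y\in A_{\nu_j}$ has $\int\langle\theta,x\rangle^2d\mu_{\nu_j}\le1/T$. Thus $\bar\mu$ certifies $y$ at level $1/2$.

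**Step 3: almost all assignments.** Start with $D_0:=\Pi$. Given $D_k$, put $\beta_k:=p(D_k)$, and stop if $\beta_k=0$. Otherwise apply Step 2 to $p':=p(\cdot\mid D_k)$, obtaining $\bar\mu_k$. Let $D_{k+1}$ consist of the members of $D_k$ that $\bar\mu_k$ does not certify at level $1/2$. After $J$ steps the remaining mass is at most $4^{-J}\le\epsilon$.

Since $\beta_kp_i'\le p_i$ at each step, the measure $\mu^*:=\sum_{k<J}\beta_k\bar\mu_k$ satisfies
$$\mu^*(x_i=1)\le10J(p_i+\epsilon).$$
It certifies each $y\in D_k\setminus D_{k+1}$ at level $\beta_k/2$.

**Step 4: the vectors.** Let $f_i\in L^2(\mu^*)$ be the function $x\mapsto x_i$. By homogeneity, each $y\in D_k\setminus D_{k+1}$ satisfies
$$\langle\theta,y\rangle\le56\epsilon\Big(\|\theta\|_1+\sqrt{2T/\beta_k}\,\Big\|\sum_i\theta_if_i\Big\|\Big)\qquad\text{for all }\theta.$$
The right side is the support function of the sum of a cube and an ellipsoid, so $y$ belongs to that sum. In other words, there is $v_y'\in L^2(\mu^*)$ with
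$$\|v_y'\|\le56\epsilon\sqrt{2T/\beta_k},\qquad\max_{i\in I}|y_i-\langle v_y',f_i\rangle|\le56\epsilon.$$

Set $\phi_i:=f_i/\sqrt{10J}$ and $v_y:=\sqrt{10J}\,v_y'$. For the remaining assignments set $v_y:=0$. These vectors satisfy (5) with $57\epsilon$ in place of $\epsilon$, and
$$\mathbb E_p\|v_y\|^2\le10J\sum_{k<J}\beta_k\,\frac{2\cdot56^2\epsilon^2T}{\beta_k}\le CJ^2\epsilon^2T.\qquad∎$$

## D PROBELEADER and Discrepancy Proofs

### D.1 The Upper Bound of Theorem 6

**Lemma 14.** *For every $y\in\Pi$, PROBELEADER satisfies*
$$R^\delta(y)\le\mathrm{pen}(y)+\mathbb E\max_{y'\in\Pi}\big(\langle v_{y'},\Xi_0\rangle-\mathrm{pen}(y')\big).$$

*Proof.* Define the concave functions
$$F_t(\Theta):=\mathbb E\min_{y'}\big(\langle v_{y'},\Theta+\Xi_t\rangle+\mathrm{pen}(y')\big).$$
Condition on the past and on $\ell_t$. Regard $y_t$ as drawn on every trial, whether or not it is played. The vector $\bar v_t:=\mathbb Ev_{y_t}$ is a supergradient of $F_t$ at $\Theta_{t-1}$. Hence
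$$D(w):=F_t(\Theta_{t-1})+\langle\bar v_t,w\rangle-F_t(\Theta_{t-1}+w)$$
is convex and nonnegative, with $D(0)=0$.

The estimate $\hat\theta_t$ is a copy of $\xi$ multiplied by a number in $[0,1]$. Although that number depends on $\xi$, we have $D(\hat\theta_t)\le D(\xi)$ pointwise. Since $\mathbb E\xi=0$, we also have $\mathbb ED(\xi)=F_t(\Theta_{t-1})-F_{t-1}(\Theta_{t-1})$. It follows that
$$\langle\bar v_t,\mathbb E\hat\theta_t\rangle\le\mathbb EF_t(\Theta_t)-F_{t-1}(\Theta_{t-1}).\tag{10}$$

By Lemma 4,
$$\mathbb E\hat\theta_t=\sum_{u,a}\Big(\ell_t(u,a)-\frac1K\sum_{a'}\ell_t(u,a')\Big)\phi_{(u,a)}.$$
With (4), this gives $\langle\bar v_t-v_y,\mathbb E\hat\theta_t\rangle=\mathbb E\ell_t(y_t)-\ell_t(y)$. Now sum (10) over trials and use $F_T(\Theta_T)\le\langle v_y,\Theta_T\rangle+\mathrm{pen}(y)$. We obtain
$$\mathbb E\sum_t\big(\ell_t(y_t)-\ell_t(y)\big)\le\mathrm{pen}(y)-F_0(0).$$
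By the symmetry of $\Xi_0$, the right side is the claimed bound. It is nonnegative because $\mathbb E\Xi_0=0$.

During a probe each user's action is uniform, so the expected loss of a probe is $\bar\ell_t$. Thus $R^\delta(y)$ equals $1-\delta$ times the left side. ∎

Take $\mathrm{pen}\equiv0$ and the feature map of Lemma 1. Condition on which copies of $\xi$ in $\Xi_0$ are Gaussian, and on their actions. If there are $n$ of them, then $\Xi_0$ is Gaussian with covariance at most $\kappa^2n$ times the identity. Adding independent centered noise can only increase an expected maximum. Therefore
$$R^\delta(y)\le\kappa W\,\mathbb E\sqrt n\le\kappa W\sqrt{\delta T}=\sqrt{2\pi}\,KW\sqrt{T/\delta}.\qquad∎$$

### D.2 The Lower Bound of Theorem 6

Choose $S$ attaining $V(\Pi)$, and number its elements $1,\dots,k$. Before play begins, Nature draws $Y$ uniformly from $\mathcal C_S$. It also draws $y\in\Pi$ such that $\mathbb E[y_i\mid Y]=Y_i$ for all $i\in S$.

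Let $\mathcal H_t$ be the history of Learner's choices and received messages before trial $t$. Let $m_{t,i}$ be a median of $Y_i$ conditional on $\mathcal H_t$ and $Y_1,\dots,Y_{i-1}$. Put
$$\sigma_{t,i}:=\mathrm{sign}(Y_i-m_{t,i}).$$
These conditional laws have densities, so each sign is fair given the history and the earlier coordinates. The earlier signs are functions of those same variables. Consequently, given $\mathcal H_t$, the signs $\sigma_{t,1},\dots,\sigma_{t,k}$ are independent and fair.

On trial $t$ the hidden user is uniform on $[N]$. Each pair $i\in S$ has a Bernoulli loss with mean
$$\frac12-\Delta\sigma_{t,i},\qquad\text{where }\Delta:=\frac{N}{4\sqrt T}\le\frac14.$$
All other pairs have mean $1/2$.

**Learner gains nothing.** Given $\mathcal H_t$, the assignment $x_t$ is independent of $Y$. Its expected loss is therefore exactly $1/2$. The same is true of a uniformly random assignment.

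**Learner finds out little.** Apply Lemma 12 with $\mu'\equiv1/2$. The cross terms vanish because the signs are independent and fair. So the conditional mutual information between $Y$ and the message of trial $t$ is at most $16k\Delta^2/N^2=k/T$. Writing $\mathsf h$ for differential entropy, we get
$$\mathsf h(Y\mid\mathcal H_t)\ge\ln\mathrm{vol}(\mathcal C_S)-k\qquad\text{for all }t\le T.$$

**The comparator gains on every trial.** Since $\mathbb E[m_{t,i}\sigma_{t,i}]=0$,
$$\frac12-\mathbb E\ell_t(y)=\frac\Delta N\sum_i\mathbb E[Y_i\sigma_{t,i}]=\frac1{4\sqrt T}\sum_i\mathbb E|Y_i-m_{t,i}|.$$
Every real random variable $Z$ satisfies $\mathsf h(Z)\le\ln(2e\,\mathbb E|Z|)$, and conditioning reduces entropy. Hence
$$\mathbb E|Y_i-m_{t,i}|\ge\frac1{2e}\exp\mathsf h(Y_i\mid Y_1,\dots,Y_{i-1},\mathcal H_t).$$
The arithmetic–geometric mean inequality and the chain rule give
$$\sum_i\mathbb E|Y_i-m_{t,i}|\ge\frac k{2e}\exp\frac{\mathsf h(Y\mid\mathcal H_t)}k\ge\frac{V(\Pi)}{2e^2}.$$

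The average of $R^\delta(y)$ over $(Y,y)$ is thus at least $(1-\delta)V(\Pi)\sqrt T/(8e^2)$. Some fixed value of $(Y,y)$ attains this bound. Lemma 1 completes the proof. ∎

### D.3 Proof of Corollary 7

**Lower bound.** If $\mathfrak s\le K$, use $R_T\ge c\sqrt T$. Otherwise let $p$ be uniform on the assignments $y^j$ of a largest star. Each $i_j$ has probability $1/\mathfrak s<1/K$, so it belongs to $I_p$. By Cauchy–Schwarz, (5) implies
$$\mathbb E_p\|v_y\|\,\sqrt{1/\mathfrak s+\epsilon}\ge1-\epsilon.$$
Thus $\Gamma_\epsilon\ge\frac18\min\{\mathfrak s,1/\epsilon\}$ for $\epsilon\le1/2$. This gives $\mathcal R_T\ge cM_T$.

**Upper bound.** In a feature map of width $W$ we have $\|v_y-v_{y^0}\|\le\sqrt{2\pi}\,W$ for any fixed $y^0\in\Pi$. Set
$$\phi_i':=(\phi_i,y_i^0)/\sqrt2,\qquad v_y':=\sqrt2\,(v_y-v_{y^0},1).$$
Then $y_i=\langle v_y',\phi_i'\rangle$ and $\|\phi_i'\|\le1$. By Lemma 1 we may assume that $\|v_y'\|\le\gamma:=C\Lambda\,\mathrm{hd}(\Pi)$.

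Fix $p$ and $\epsilon\in[T^{-1/2},1]$. For each power of two $\alpha\in(\epsilon/2,1]$, let
$$I_\alpha:=\{i\in I_p:\alpha\le p_i+\epsilon<2\alpha\}.$$
Give each $\alpha$ its own orthogonal copy of the feature space. Represent $i\in I_\alpha$ by $\sqrt\alpha\,\phi_i'$ in that copy. In the same copy, represent $y$ by $v_y'/\sqrt\alpha$ if it uses a pair of $I_\alpha$, and by zero otherwise. These vectors satisfy (5) with no error.

Choose a minimal subset of $I_\alpha$ that meets every $y\in\Pi$ meeting $I_\alpha$. By minimality, each of its pairs is used by some assignment that uses none of its other pairs. The subset therefore has at most $\mathfrak s$ elements. Hence the $p$-probability of meeting $I_\alpha$ is at most $\min\{1,2\mathfrak s\alpha\}$. Summing over $\alpha$ gives
$$\Gamma_\epsilon\le C\gamma^2\min\{1/\epsilon,\ \mathfrak sJ\}.$$
Taking $\epsilon=T^{-1/3}$ or $\epsilon=T^{-1/2}$ yields $\mathcal R_T\le C\gamma\sqrt J\,M_T$.

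Finally, a set of pairs shattered by $\Pi$ has size at most $\min\{\mathrm{hd},\mathfrak s\}$, directly from the definitions. Sauer's lemma gives $\ln|\Pi|\le\min\{\mathrm{hd},\mathfrak s\}\ln(NK+1)$. Both bounds now follow from Theorem 5. The last assertion also uses Theorem 6 with $\delta=0$. ∎

## E GANB Proofs

### E.1 Proof of Theorem 8

Condition on the ordering of the users. The spaces $E_a$ are disjoint coordinate blocks. Put $m:=\delta T/K\ge L$ and $s:=\sqrt{L/m}\le1$, so that $s\lambda/\kappa=3L$. Each coordinate $Z$ of $\Xi_0$ satisfies
$$\mathbb Ee^{\pm sZ/\kappa}=\Big(1+\frac\delta K\big(e^{s^2/2}-1\big)\Big)^T\le e^{ms^2}=e^L.$$
Using $w_+\le(\kappa/s)e^{sw/\kappa}$ and summing over the $NK$ coordinates and both signs, we get
$$\mathbb E(\|\Xi_0\|_\infty-\lambda)_+\le2NK\,\frac\kappa s\,e^{-2L}\le\frac\lambda N.$$

By Lemma 3, every $y'$ satisfies
$$\langle v_{y'},\Xi_0\rangle-\mathrm{pen}(y')\le BN(\|\Xi_0\|_\infty-\lambda)_+.$$
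Lemma 14 therefore gives $R^\delta(y)\le\lambda B(2+\mathrm{cut}(y))$. Averaging over the ordering, Lemma 2 bounds this by $4\lambda B\Psi(y)$. The regret bound follows because $12\sqrt{2\pi}<31$.

For the running time, sample $\Xi_t$ by drawing the number of Gaussian terms in each block, and then one Gaussian per coordinate. A fast Haar transform in each block writes $\langle v_y,\Theta_{t-1}+\Xi_t\rangle$ as $\sum_uA(u,y(u))$ for an explicit table $A$. The minimizer is found from $f_1(a)=A(1,a)$ and the recursion
$$f_u(a)=A(u,a)+\min\Big\{f_{u-1}(a),\ \lambda B+\min_{a'}f_{u-1}(a')\Big\}.$$
Each of these steps takes $\mathcal O(NK)$ operations. A probe needs a single Haar transform. ∎

### E.2 Proof of Theorem 9

**Upper bound.** The first term is trivial, and the second is (7). For the third, Lemma 2 shows that each $y\in\Pi_\psi$ has $\mathrm{cut}(y)\le4\psi$ with probability at least $1/2$. So for some ordering this holds for at least half of $\Pi_\psi$. Hence $|\Pi_\psi|\le2K(NK)^{4\psi}$, and (1) applies.

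**Lower bound.** Let $s:=\min\{\psi-1,\lfloor N/6\rfloor\}$, so that $s\ge\psi/12$. Fix an integer $m\in[6,N/s]$ and form $s$ disjoint groups of $m$ users. The hidden user is uniform on these $M:=sm$ users.

Each group has $k:=m(K-1)\ge6$ *candidate* pairs, namely those whose action is not $1$. One candidate in each group is chosen uniformly and independently to be *special*. Put
$$\Delta:=\min\Big\{\frac14,\ \frac M{32}\sqrt{k/T}\Big\}.$$
Losses are Bernoulli. Their mean is $1/2$ for action $1$, $1/2-\Delta$ for special pairs, and $1/2+\Delta$ for the other candidates.

The comparator uses the special pairs and assigns action $1$ to every other user. Taking $z\equiv1$ in (3) shows that its dispersion is at most $1+s\le\psi$.

Fix a group and condition on the special pairs of the other groups. Let $n_i$ be the number of trials on which Learner uses candidate $i$, and put $n:=\sum_in_i$. If $i$ is special, this group contributes to the regret the expectation of
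$$\frac\Delta M\big((n-n_i)+(T-n_i)\big).$$
This quantity is nonnegative. It is at least $\Delta T/(2M)$ on the event
$$\mathcal E_i:=\{n>2T\}\cup\{n_i\le T/2\}.$$

Stop the transcript as soon as an assignment takes the running value of $n$ above $2T$, before its feedback is received. The stopped transcript determines every $\mathcal E_i$. Let $P_i$ be its law when $i$ is special. Let $P_0$ be its law when the group has no special pair.

At most three of the events $\mathcal E_i$ can fail together. Hence $\frac1k\sum_iP_0(\mathcal E_i)\ge1/2$.

By Lemma 12, a trial contributes at most $64\Delta^2/M^2$ to $\mathrm{KL}(P_0\|P_i)$, and it contributes only if $i$ is used. At most $2T$ uses of candidates receive feedback. Thus
$$\frac1k\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{128\,T\Delta^2}{kM^2}\le\frac18.$$
Pinsker's and Jensen's inequalities give $\frac1k\sum_iP_i(\mathcal E_i)\ge1/4$. Summing over the groups, the average regret is at least
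$$\frac{\Delta T}{8m}\ge c\min\Big\{\frac Tm,\ s\sqrt{mKT}\Big\}.$$

Let $m^*:=(T/(Ks^2))^{1/3}$. We choose $m$ according to three cases.

- If $m^*<6$, then $m=6$ gives $cT$.
- If $6\le m^*\le N/s$, then $m=\lfloor m^*\rfloor$ gives $c(Ks^2)^{1/3}T^{2/3}$.
- If $m^*>N/s$, then $m=\lfloor N/s\rfloor$ gives $c\sqrt{KNsT}$.

Some fixed choice of the special pairs attains the average, and for that choice the tables are i.i.d. ∎

### E.3 Proof of Proposition 10

Number the users along the path, and draw $j$ uniformly from $[N-1]$. The hidden user is uniform on $\{j,j+1\}$. User $j$ has loss $[\![a\ne1]\!]$ for action $a$, and user $j+1$ has loss $[\![a=1]\!]$. The assignment with action $2$ at $j+1$ and action $1$ elsewhere has zero loss and dispersion at most two.

Whenever $x_t(j)=x_t(j+1)$, the observed loss is a fair coin. Couple Learner with a run that always receives fair coins. That run separates at most $mT\le(N-1)/2$ adjacent pairs of users, and it is independent of $j$. So with probability at least $1/2$, Learner never separates $j$ from $j+1$. Its expected loss on each trial is then at least $1/4$. ∎

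### E.4 Proof of Proposition 11

The lower bounds in D.2 and E.2 use the feedback only through Lemma 12, which covers locally private messages.

For the upper bounds, a user with loss $l$ sends a bit with mean $(1+l)/3$. All likelihood ratios are at most two, so this randomizer is private. Imagine that the bit is drawn in advance for each action of the hidden user. These bits form a valid loss table, and Learner observes its loss under that table. Running any algorithm on these tables gives expected regrets $R$ and $R^\delta$ equal to one third of the true ones. Every upper bound therefore holds with an additional factor of three. ∎
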